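# Entropic Regularization Makes Label Distribution Learning by Optimal Transport Exponentially Faster

Claude

*Autonomous unpublished manuscript*

## Abstract

Label distribution learning by optimal transport (OT) trains a softmax model by gradient descent on an entropically regularized transport loss. Zhao and Zhou (2018) asked why this approximation can outperform exact OT, and conjectured that it speeds up convergence. We answer both questions for the training algorithm. With $L$ labels and entropy weight $1/\lambda$, the worst-case number of steps needed to fit one instance to a small constant OT accuracy is $\exp(\Theta(\min\{\lambda,L\}))$, once $\lambda$ exceeds a constant multiple of $\log L$. A suitable $\lambda$ reaches accuracy $\varepsilon$ in $L^{O(1/\varepsilon)}$ steps. Exact OT needs $(1/\varepsilon)^{L\pm O(1)}$ steps as $\varepsilon\to0$, whichever ground metric is used. On linearly independent instances, regularized training converges linearly to the global optimum and its stochastic version has the fast rate $O(1/m)$, while exact OT training can fail forever. The main tool is a new invariant that bounds the gaps between sorted logits. It also gives an explicit rate for entropy-regularized softmax policy gradient.

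## Introduction

In label distribution learning (LDL), an instance is annotated with a probability vector that says how well each label describes it (Geng 2016). Labels are often related, as neighboring ages are in age estimation (Geng, Yin, and Zhou 2013). An optimal transport (OT) loss expresses such relations through a ground metric. Frogner et al. (2015) trained softmax models with this loss, and the LALOT algorithm of Zhao and Zhou (2018) also learns the ground metric.

Both methods replace exact OT by its entropic regularization (Cuturi 2013), which makes each gradient cheap. In the risk bound of Zhao and Zhou, regularization appears only as an extra error term. They observed that this conflicts with practice, conjectured that the regularizer improves convexity and hence convergence, and asked for a fast-rate analysis.

Their bound treats the trained model as a global minimizer. However, the objective is not convex in the weights, so it is unclear whether training finds such a minimizer, and how long it takes. We show that regularization makes an exponential difference at this point. Our contributions are as follows.

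1) We prove that regularized training converges globally on linearly independent instances, at a linear rate with full gradients and at rate $O(1/m)$ with $m$ samples. After whitening, the constants are polynomial in the number of labels $L$ and in $e^\lambda$. Global optimality of the predictor persists when the ground metric is learned too.

2) We determine the worst-case training time up to a constant in the exponent. For $\lambda\ge C\log L$, including exact OT ($\lambda=\infty$), it is $\exp(\Theta(\min\{\lambda,L\}))$.

3) We show that no ground metric repairs exact OT: for each one, the worst-case rate after $t$ steps is $t^{-1/(L\pm O(1))}$. On ordered labels, even one noiseless unimodal target can require $1.1^L$ steps before the model beats a single hard label.

We first review related work and the transport losses. We then develop the tools, prove the main results, and conclude.

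## Related Work

**Learning with transport losses.** Frogner et al. (2015) and Zhao and Zhou (2018) bound the risk of empirical minimizers. Luise et al. (2018) give learning rates for a structured prediction estimator. Strong convexity of the entropic loss in the predicted histogram is known (Bigot, Cazelles, and Papadakis 2019), and Dvinskikh (2020) gives polynomial guarantees for methods that work directly on the simplex. These results do not cover gradient descent through a softmax. In experiments, Martinez et al. (2016) found that stochastic gradient descent on a transport loss alone failed to converge on a task with 1000 classes.

**Softmax dynamics.** The closest analyses concern policy gradient. Agarwal et al. (2021) obtain polynomial time with a log barrier, a stronger penalty than entropy. Mei et al. (2020a) show that entropy improves an $O(1/t)$ rate to a linear one. For Markov decision processes, their constant involves the smallest action probability along the trajectory. Chen, Šiška, and Szpruch (2026) extend linear convergence to log-linear policies. We follow Mei et al. in seeking gradient domination along the trajectory, but our explicit bound needs no control of the smallest probability.

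Softmax is known to be slow from a bad initialization (Mei et al. 2020b) and on designed processes with many states (Li et al. 2021), and to polarize its outputs (Varre, Rofin, and Flammarion 2026). For one softmax with a linear loss and uniform initialization, however, the rate is $O(L^2/t)$ (Mei et al. 2020a). This is the hard-label case of our problem. Our lower bounds show that soft labels behave very differently, and they come with matching upper bounds.

## Preliminary

### Notations

There are $L\ge2$ labels, and $\Sigma_L$ is the simplex with vertices $e_j$. We write $\sigma$ for softmax, $H$ for entropy and $\odot$ for the entrywise product. Unmarked norms are Euclidean or Frobenius. Throughout, $M\in[0,1]^{L\times L}$ and $1\le\lambda\le\infty$, with $1/\infty=0$.

### Optimal Transport Distance

**Definition 1.** *(Transport Loss) Let $U(p,y)$ be the set of couplings of $p,y\in\Sigma_L$. Define*
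$$\ell_\lambda(p,y)=\min_{P\in U(p,y)}\ \langle P,M\rangle-\lambda^{-1}H(P).$$

Thus $\ell_\infty=d_M$ is the exact OT cost, and $0\le d_M-\ell_\lambda\le 2\lambda^{-1}\log L$.

**Remark 1.** The term "Sinkhorn distance" is also used for $\langle P,M\rangle$ at the minimizer, without the entropy term. The two losses have different gradients (Luise et al. 2018). Algorithm 1 of Zhao and Zhou computes the gradient of $\ell_\lambda$, so this is the loss we study.

Write $\operatorname{smin}_j z_j=-\lambda^{-1}\log\sum_je^{-\lambda z_j}$, which means $\min_jz_j$ when $\lambda=\infty$.

**Lemma 1.** *Let $p$ have positive entries, and let $j$ range over the support of $y$.*

*(a) Up to an additive constant, every subgradient of $\ell_\lambda(\cdot,y)$ at $p$ has the form*
$$g=\lambda^{-1}\log p+f,\qquad f_i=\operatorname{smin}_j(M_{ij}-\psi_j).$$
*Row $i$ of an optimal plan is proportional to $e^{-\lambda(M_{ij}-\psi_j)}$, or is supported on the minimizing $j$ when $\lambda=\infty$. Moreover,*
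$$\min_j(M_{ij}-M_{kj})\le f_i-f_k\le\max_j(M_{ij}-M_{kj}).\tag{1}$$

*(b) For $\lambda<\infty$ and $q\in\Sigma_L$,*
$$\ell_\lambda(q,y)\ge\ell_\lambda(p,y)+\langle g,q-p\rangle+\lambda^{-1}\mathrm{KL}(q\|p).$$

*(c) For $\lambda<\infty$, the Hessian of $\theta\mapsto\ell_\lambda(\sigma(\theta),y)$ is at most $\beta I$, where $\beta=e^{2\lambda}+1+\log L$.*

*Proof.* For $\lambda=\infty$, the form in (a) follows from linear programming duality and complementary slackness. For finite $\lambda$, Sinkhorn scaling gives a plan $P_{ij}=e^{\lambda(g_i+\psi_j-M_{ij})}$ in $U(p,y)$, and its row sums give the form of $g$. The objective of any $Q\in U(q,y)$ equals
$$\langle g,q\rangle+\langle\psi,y\rangle+\lambda^{-1}\mathrm{KL}(Q\|P).$$
So $P$ is optimal, and (b) follows from $\mathrm{KL}(Q\|P)\ge\mathrm{KL}(q\|p)$. Inequality (1) holds because $\operatorname{smin}$ is monotone and commutes with adding constants.

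For (c), put $J(p)=\operatorname{diag}(p)-pp^{\mathrm T}$. The normalized columns of $P$ are $\pi^j=\sigma(\lambda g-\lambda M_{:,j})$. They satisfy $p=\sum_jy_j\pi^j$ and $\pi^j\ge e^{-2\lambda}p$. Since $u^{\mathrm T}J(\pi)u=\min_c\sum_i\pi_i(u_i-c)^2$, the derivative of $p$ with respect to $\lambda g$ satisfies
$$A=\sum_jy_jJ(\pi^j)\succeq e^{-2\lambda}J(p).$$
By the inverse function theorem, $g$ is smooth in $p$ modulo constants, so it is the gradient. The second derivative in a direction $u$ is
$$\lambda^{-1}u^{\mathrm T}J(p)A^{+}J(p)u+\sum_ip_i(g_i-\langle p,g\rangle)(u_i-\langle p,u\rangle)^2.$$
By (a), $g_i-\langle p,g\rangle\le1+\log L$. The expression is therefore at most $\beta u^{\mathrm T}J(p)u\le\beta\|u\|^2$. □

## The Proposed Approach

### Problem Statements

Let $(x,y)$ be a random example. The instance $x$ takes nonzero values $x_1,\dots,x_n$ in the unit ball, with probabilities $\omega_i\ge\omega>0$. The conditional law of $y\in\Sigma_L$ is arbitrary. In particular, $(x,y)$ may be drawn uniformly from a training set. The risk and excess risk of a weight matrix $W$ are
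$$R_\lambda(W)=\mathbb E\,\ell_\lambda(\sigma(Wx),y),\qquad \mathcal E_\lambda(W)=R_\lambda(W)-\min_h\mathbb E\,\ell_\lambda(h(x),y),$$
where $h$ ranges over all predictors. They satisfy
$$|\mathcal E_\lambda-\mathcal E_\infty|\le2\lambda^{-1}\log L.\tag{2}$$

For $p=\sigma(Wx)$ and a subgradient $g$ at $p$, we always write $a=g-\langle p,g\rangle\mathbf 1$. Gradient descent (GD) is
$$W^0=0,\qquad W^{t+1}=W^t-\eta_t\,\mathbb E\big[(p\odot a)x^{\mathrm T}\big].$$
Stochastic gradient descent (SGD) replaces the expectation by a fresh example. For $\lambda=\infty$, our results hold for every choice of subgradients.

**Definition 2.** *(Admissible Vector) A vector $g$ is $\lambda$-admissible at $p$ if $g=\lambda^{-1}\log p+f$ with $\max f-\min f\le1$.*

By (1), all subgradients are admissible, and so are their averages over $y$. Since $H(p)\le\log L$ and $\sum_jp_ja_j=0$, every admissible vector satisfies
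$$a_j\le1+\frac{\log p_j+\log L}{\lambda},\qquad \|p\odot a\|_\infty\le\tfrac12\|p\odot a\|_1\le1+\frac{\log L}{\lambda}.\tag{3}$$
For finite $\lambda$, define
$$\Gamma=\max_{q\in\Sigma_L}\Big\{\langle g,p-q\rangle-\frac{\mathrm{KL}(q\|p)}\lambda\Big\}=\max_{q\in\Sigma_L}\Big\{\langle f,p-q\rangle+\frac{H(q)-H(p)}\lambda\Big\}.$$
Pinsker's inequality, applied to the first expression, and a direct bound on the second give
$$\Gamma\le\min\{\lambda\|a\|_\infty^2/2,\ L\}.\tag{4}$$
Let $p_{[i]},g_{[i]},a_{[i]},\Gamma_{[i]}$ denote these quantities at $x_i$, using the gradient averaged over $y$ given $x_i$. Lemma 1(b) gives
$$\mathcal E_\lambda\le\sum_i\omega_i\Gamma_{[i]}.\tag{5}$$

### Gaps Between Logits

The *depth* of label $j$ is $\max_k\theta_k-\theta_j$. Entropy pushes deep labels upward, but the push decays exponentially with depth. Instead of bounding the largest depth, we show that the sorted logits have no large gap. A very deep label then forces the existence of a moderately deep one, whose gradient is large enough to guarantee progress.

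**Lemma 2.** *(No Large Gap) Let $\lambda<\infty$ and $D=\lambda+\log L$. Suppose $\theta^0=0$ and $\theta^{t+1}=\theta^t-\eta_tp^t\odot a^t$, where $\eta_t\ge0$ and $g^t$ is any admissible vector at $p^t=\sigma(\theta^t)$. If $\|\theta^{t+1}-\theta^t\|_\infty\le1$ for all $t$, then consecutive sorted entries of $\theta^t$ always differ by at most $D+4$.*

*Proof.* Each step preserves the sum of the logits. By (3), a label of depth at least $D$ does not move down. Sort the logits in decreasing order, and for $k<L$ put
$$A_k(\theta)=\frac1k\sum_{i\le k}\theta_{(i)}-\theta_{(k+1)}.$$
Since $A_k\ge\theta_{(k)}-\theta_{(k+1)}$, it suffices to keep $A_k\le D+4$. Initially $A_k=0$, and a step changes it by at most 2. So we need only show that a step $\theta\to\theta'$ cannot increase $A_k$ when $A_k(\theta)>D+2$.

In that case, no label with $\theta_j\le\theta_{(k+1)}+2$ moves down. Each of the top $k+1$ labels of $\theta$ therefore ends at or above $\theta_{(k+1)}$, and so $\theta'_{(k+1)}\ge\theta_{(k+1)}$.

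Now let $S$ be a set of $k$ top labels of $\theta'$. For $j\notin S$,
$$\theta_j\le\theta'_{(k+1)}+1\le\theta_{(k+1)}+2,$$
so $j$ did not move down. Conservation of the sum gives
$$\sum_{j\in S}\theta'_j\le\sum_{j\in S}\theta_j\le\sum_{i\le k}\theta_{(i)}.$$
Hence $A_k(\theta')\le A_k(\theta)$. □

**Lemma 3.** *(Gradient Domination) In the setting of Lemma 2, every admissible vector at $p=p^t$ satisfies*
$$\|p\odot a\|^2\ge\mu_0(\lambda)\,\Gamma,\qquad \mu_0(\lambda)=e^{-5\lambda-10}L^{-7}.$$

*Proof.* If all depths are at most $D+1$, then every $p_j\ge e^{-\lambda-1}L^{-2}$, and the first bound in (4) gives the claim.

Otherwise, Lemma 2 provides a label $j$ with depth in $(D+1,2D+5]$. For this label, $p_j\ge e^{-2\lambda-5}L^{-3}$, and $a_j\le-1/\lambda$ by (3). Since $\lambda^2\le e^\lambda$, we get $(p_ja_j)^2\ge\mu_0(\lambda)L\ge\mu_0(\lambda)\Gamma$. □

### Correlated Instances

When instances are not orthogonal, an update for one moves the logits of the others. We handle this by writing a gradient step as a sequence of partial projections. The following fact is due in essence to Aharoni, Duchet, and Wajnryb (1984) and Meshulam (1996). We include the inductive argument for the uniform form we need.

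**Lemma 4.** *For a finite set $\mathcal V$ of unit vectors there is $B<\infty$ with the following property. Every composition of orthogonal projections onto hyperplanes $\langle v,\cdot\rangle=b$, with $v\in\mathcal V$ and $|b|\le1$, maps $0$ into the ball of radius $B$.*

*Proof.* Write a composition as $u\mapsto Qu+z$, and let its normals span a space $U$ of dimension $k$. Then $z\in U$, and $Q$ preserves $U$ and fixes $U^\perp$. We show by induction on $k$ that $\|z\|\le B_k$ and $\|Q|_U\|\le c_k<1$, for constants depending only on $\mathcal V$. The case $k=0$ is trivial. Let $3\kappa\le1$ be the least nonzero distance from a vector of $\mathcal V$ to the span of a subset of $\mathcal V$.

Cut the composition into consecutive minimal blocks whose normals span $U$, followed by a remainder of lower rank. A block is a composition of rank $k-1$, with linear part $Q'$ and span $U'$, followed by one projection with normal $v$.

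Let $u\in U$ be a unit vector. If its component in $U'$ has norm at least $\kappa$, then $\|Q'u\|^2\le1-(1-c_{k-1}^2)\kappa^2$. Otherwise,
$$|\langle v,Q'u\rangle|\ge3\kappa\sqrt{1-\kappa^2}-\kappa\ge\kappa,$$
and the linear part of the last projection reduces the squared norm by at least $\kappa^2$.

So each block contracts $U$ by a factor $c_k<1$ and maps $0$ to a point of norm at most $B_{k-1}+1$. We may take $B_k=B_{k-1}+(B_{k-1}+1)/(1-c_k)$. □

**Lemma 5.** *(Bounded Weights) For arbitrary instances and $\lambda<\infty$, GD and SGD with $\eta_t\le1/\beta$ satisfy $\|W^t\|\le B(\lambda+4)$, where $B$ depends only on $L$ and the instances.*

*Proof.* We have
$$p\odot a=\sum_{j<k}p_jp_k(g_j-g_k)(e_j-e_k).$$
A step is thus a linear combination of the matrices $V=(e_j-e_k)x_i^{\mathrm T}$. Since $\sum_{j<k}p_jp_k|g_j-g_k|\le\|p\odot a\|_1$, its coefficients have absolute sum at most 2 by (3). Apply the terms one at a time. During this process, each $\langle V,W\rangle$ stays within 4 of $\langle V,W^t\rangle$.

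Put $\Lambda=\lambda+4$ and consider the term along $V$. If $|\langle V,W^t\rangle|\le\lambda$, the move stays between the hyperplanes $\langle V,\cdot\rangle=\pm\Lambda$. If $\langle V,W^t\rangle>\lambda$, admissibility gives $g_j>g_k$, so the move goes toward $\langle V,\cdot\rangle=-\Lambda$ without crossing it. The remaining case is symmetric.

Each move is therefore a convex combination of the identity and a projection onto one of these hyperplanes. Projections are affine, so $W^t$ lies in the convex hull of the orbit of $0$ under them. Now rescale and apply Lemma 4. □

### Reciprocal Coordinates

A *single-instance problem* has $n=1$ and $\|x_1\|=1$. For such a problem, let $\theta=Wx_1$ and define
$$w_j=e^{-\theta_j},\qquad Z=\sum_je^{\theta_j},\qquad s_t=\eta_t/Z_t,\qquad \tau_t=\sum_{u<t}s_u.$$
Here $g$ denotes the subgradient averaged over $y$. Then $p_j=1/(Zw_j)$, and GD becomes
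$$w_j^{t+1}=w_j^t\exp(s_ta_j^t/w_j^t),\qquad \prod_jw_j^t=1.\tag{6}$$
The product identity implies $Z\ge L$.

To first order, $w$ simply accumulates gradients on the clock $\tau$. If most $w_j$ grow by a constant factor, the product identity makes another one exponentially small. Then $Z$ is exponentially large and the clock almost stops. The next lemma controls the error in this description.

Fix a label $o$ and write $\Delta_j=g_j-g_o$. Call a step *regular* if, at its start,
$$w_j\ge w_o\ \text{ and }\ |\Delta_j|\le\min\{1,100w_j\}\ \text{ for all }j,\qquad \sum_j\Delta_j/w_j\ge0.$$

**Lemma 6.** *Suppose all steps before $T$ are regular and have $\eta_t\le10^{-4}$. Then $1\le1/w_o^T\le1+LT$, and for every $j$,*
$$w_j^T-w_o^T=\sum_{t<T}c_{j,t}\,s_t\Delta_j^t\quad\text{with } c_{j,t}\in[0.9,1.1].$$

*Proof.* Regularity gives $-a_o=Z^{-1}\sum_j\Delta_j/w_j\in[0,100L/Z]$. Since $Z\ge\max\{L,e^{\theta_o}\}$, the increment $\xi_t=\theta_o^{t+1}-\theta_o^t$ satisfies
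$$0\le\xi_t\le0.01\,Le^{\theta_o^t}/Z_t^2\le0.01\,e^{-|\theta_o^t-\log L|}.$$
So $e^{\theta_o}$ is nondecreasing and grows by less than $L$ per step. Comparing a sum with an integral also gives
$$\sum_{t<T}\xi_t^2\le0.01\,e^{0.01}\int_{\mathbb R}e^{-|u|}\,du<0.03.$$

Let $\Psi(w,a)=we^{s_ta/w}$. By the mean value theorem,
$$\Psi(w_j,a_j)-\Psi(w_j,a_o)=s_t\Delta_je^{z},\qquad |z|\le2\eta_t,$$
$$\Psi(w_j,a_o)-\Psi(w_o,a_o)=(w_j-w_o)(1+z')e^{-z'},\qquad 0\le z'\le\xi_t.$$
The factor $(1+z')e^{-z'}$ lies in $[1-\xi_t^2,1]$. Add the two identities and iterate (6). Each resulting coefficient lies in $[0.97e^{-0.0002},e^{0.0002}]$. □

## Theoretical Results

We begin with the guarantee for regularized training. Put $G=2+2\log L$.

**Theorem 1.** *(Global Convergence and Fast Rate) Let $\lambda<\infty$, and let the instances be linearly independent. There is $\mu\in(0,1]$, independent of $M$ and of the label laws, such that:*

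*(i) GD with $\eta_t=1/\beta$ satisfies $\mathcal E_\lambda(W^t)\le Ge^{-\mu t/(2\beta)}$.*

*(ii) SGD with $\eta_t=2/(\mu t+2\beta)$ satisfies $\mathbb E\,\mathcal E_\lambda(W^m)\le 2\beta G^2/(\mu^2m)$.*

*For orthonormal instances, one can take $\mu=\omega\,e^{-5\lambda-10}L^{-7}$. In general, one can take $\mu=\omega e^{-C\lambda}$, where $C$ depends only on $L$ and the instances.*

*Proof.* We first show that every iterate of either method satisfies
$$\|\nabla R_\lambda(W^t)\|^2\ge\mu\,\mathcal E_\lambda(W^t).\tag{7}$$
If $\kappa>0$ is the least eigenvalue of the Gram matrix of the instances, then
$$\|\nabla R_\lambda\|^2\ge\kappa\sum_i\omega_i^2\|p_{[i]}\odot a_{[i]}\|^2.$$
For orthonormal instances, $\kappa=1$, and each sequence $W^tx_i$ meets the assumptions of Lemma 2 by (3). Lemma 3 and (5) give (7). In general, Lemma 5 bounds all predicted probabilities below by $e^{-C'\lambda}$, and (4) and (5) give (7).

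The rest is the standard argument under gradient domination (Karimi, Nutini, and Schmidt 2016). By Lemma 1(c), a GD step lowers the risk by at least $\|\nabla R_\lambda\|^2/(2\beta)$. Since $\mathcal E_\lambda\le G$ by (2), this proves (i).

For (ii), stochastic gradients have norm at most $G$ by (3). Put $E_t=\mathbb E\,\mathcal E_\lambda(W^t)$, $u=t+2\beta/\mu$ and $Q=2\beta G^2/\mu^2$. Lemma 1(c) and (7) give
$$E_{t+1}\le(1-2/u)E_t+Q/u^2.$$
The bound $E_t\le Q/u$ holds at $t=0$, and it propagates because $(u-1)/u^2\le1/(u+1)$. □

**Remark 2.** Whitening makes linearly independent instances orthonormal without changing the attainable predictions. One-hot encodings of a partition of any instance space are also orthonormal. In these cases, take $\lambda=4\varepsilon^{-1}\log L$ for $0<\varepsilon\le1$. By (2), GD reaches *exact* OT excess risk $\varepsilon$ within $\omega^{-1}L^{O(1/\varepsilon)}$ steps, and SGD reaches it in expectation with $\omega^{-2}L^{O(1/\varepsilon)}$ examples.

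**Remark 3.** The proof of (7) uses only admissibility of the earlier steps, so $M$ may change during training. Suppose that, between GD steps of size $1/\beta$, we update $M$ within $[0,1]^{L\times L}$ without increasing $F(W,M)=R_\lambda(W;M)+\Omega(M)$. Here $\Omega\ge0$ is any regularizer, such as the kernel penalty of LALOT. Summing the decreases gives
$$\sum_{t\ge0}\mathcal E_\lambda(W^t;M^t)\le\frac{2\beta}{\mu}\big(F(0,M^0)+2\log L\big).$$
So the predictor becomes globally optimal for the metric being learned.

**Remark 4.** Without regularization, global convergence fails for all step sizes. Take two labels at distance 1 and four equally likely instances in $\mathbb R^4$. The instance $e_0$ has hard label 2, and the instances $(e_0+e_i)/2$, for $i=1,2,3$, have hard label 1. Let $u$ be the first row of $W$ minus the second, let $\phi$ be the logistic function, and put $z=(u_0+u_1)/2$. By symmetry $u_1=u_2=u_3$. A GD step adds $\frac\eta4(3\phi'(z)-2\phi'(u_0))$ to $u_0$ and $\frac\eta4\phi'(z)$ to $u_1$. This preserves $u_0\ge u_1\ge0$. The first instance therefore always has loss at least $1/2$, and $\mathcal E_\infty\ge1/8$ forever.

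The remaining results on OT concern single-instance problems. The next bound does not deteriorate as $\lambda\to\infty$.

**Theorem 2.** *(Upper Bound for Large $\lambda$) Let $\lambda\ge\log L$ and $0<\varepsilon\le1$. GD with step size $\eta=\varepsilon/8$ reaches $\mathcal E_\lambda\le\varepsilon$ within $L(6/\varepsilon)^{L+1}$ steps.*

*Proof.* Admissibility gives $\log p_j-1\le a_j\le2$, so $p_ja_j^2\le4$. Using $e^z\le1+z+z^2$ for $z\le1$ in (6), we get
$$w_j^{t+1}\le w_j^t+s_t(a_j^t+\varepsilon/2).$$
Suppose the excess risk exceeds $\varepsilon$ at all times before $T$. For an optimal prediction $q$, convexity gives $\langle q,a^t\rangle<-\varepsilon$ at these times. Hence
$$0<\langle q,w^T\rangle\le1-\varepsilon\tau_T/2.$$
So $\tau_T<2/\varepsilon$, and $w_j^t\le1+2.5\tau_T\le6/\varepsilon$ for $t\le T$. The product identity now gives $Z_t\le L(6/\varepsilon)^{L-1}$. Finally, $T\eta\le\tau_T\max_{t<T}Z_t$ yields $T<16L\varepsilon^{-2}(6/\varepsilon)^{L-1}$. □

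For the lower bound, we assume that the entrywise square root of $M$ is a metric. This covers all metrics, as well as the squared Euclidean costs between distinct points that LALOT learns. Put
$$\delta=\min_{i\ne j}M_{ij},\qquad \bar\rho=\min_i\Big(\prod_{j\ne i}M_{ij}\Big)^{1/(L-1)}.$$

**Theorem 3.** *(Lower Bound for Every Ground Metric) Let $L\ge4$ and $0<\gamma\le1/300$. There is a law on two label distributions such that, for every $\lambda$, GD with $\eta_t\le10^{-4}$ has $\mathcal E_\infty(W^t)\ge\gamma\delta/8$ whenever*
$$1+Lt\le\min\Big\{e^{\gamma\delta\lambda/2},\ \gamma\Big(\frac{\bar\rho}{300\gamma}\Big)^{L-1}\Big\}.\tag{8}$$

*Proof.* Choose labels $o,b$ with $M_{ob}=\delta$. Exchanging them if necessary, assume that at least half of the labels satisfy $M_{jo}\ge M_{jb}$. Write $\rho_j=M_{jo}$. Let $y$ equal $y'=\frac78e_o+\frac18e_b$ with probability $(1+\gamma)/2$, and $e_o$ otherwise. Label $b$ will fall behind early and then recover very slowly.

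Call time $t$ *early* if $\tau_t\le0.4$, and *late* otherwise. We prove by induction over the range (8) that step $t$ is regular, that $\tau_t\le0.01/\gamma$, and that
$$0.4\rho_j\le\Delta_j\le3\rho_j\ \ (j\ne b),\qquad -2\gamma\delta\le\Delta_b\le\delta,\qquad \Delta_b\ge0.4\delta\ \text{ if $t$ is early}.\tag{9}$$
Assume these statements before time $t$. Then $\tau_t\le0.02/\gamma$, and Lemma 6 applies.

*The coordinates.* Lemma 6 gives $w_j-w_o\le1.1\tau_t$ for all $j$, and
$$0.36\,\tau_t\rho_j\le w_j-w_o\le3.3\,\tau_t\rho_j\qquad(j\ne b).$$
If $t$ is early, then $w_o\le w_j\le w_o+0.44$ for all $j$. Since $\max_jw_j\ge1$, we get $w_o\ge0.56$ and $w_j\le2w_o$. If $t$ is late, then
$$w_b-w_o\ge0.9\cdot0.4\cdot0.4\,\delta-2.2\gamma\delta\tau_t\ge0.1\delta.$$
In both cases, $w_j\ge\max\{w_o,\rho_j/10\}$ for all $j$.

*The clock.* If $\tau_t>0.01/\gamma$, then $t$ is late, and
$$1+Lt\ge\frac1{w_o}=\prod_{j\ne o}w_j\ge0.1\delta\prod_{j\ne o,b}\frac{\rho_j}{300\gamma}\ge30\gamma\Big(\frac{\bar\rho}{300\gamma}\Big)^{L-1}.$$
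This contradicts (8).

*The gradients.* We have $1\le w_j/w_o\le(1+Lt)^2$. By (8), the entropic part $-\lambda^{-1}\log(w_j/w_o)$ of $\Delta_j$ lies in $[-\gamma\delta,0]$.

For the label $e_o$, we have $f_j-f_o=\rho_j$. For $y'$, inequality (1) places $f_j-f_o$ between $\rho_j$ and $M_{jb}-\delta$. If $j\ne o,b$, then $0\le M_{jb}-\delta\le3\rho_j$, by the triangle inequality for $\sqrt M$. Averaging over the two labels proves the first two parts of (9), and also $|\Delta_j|\le1$.

If $t$ is early, every $p_j\ge1/(2L)$, so the labels with $M_{jo}\ge M_{jb}$ carry mass at least $1/4$. In a plan to $y'$, column $b$ receives only $1/8$. Some such label therefore sends at least as much to $o$ as to $b$. By Lemma 1(a), $\psi_o\ge\psi_b$, and hence
$$f_b=\operatorname{smin}(\delta-\psi_o,-\psi_b)\ge\operatorname{smin}(-\psi_o,\delta-\psi_b)=f_o.$$
This proves the last part of (9).

*Regularity.* Put $\chi_b=-2\gamma\delta$ and $\chi_j=0.4\rho_j$ for $j\ne b$, so that $\Delta\ge\chi$. We claim that
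$$\sum_j\chi_j/w_j\ge0.\tag{10}$$
At an early time, this holds because all $w_j$ are within a factor 2 of each other. At a late time, label $b$ contributes at least $-2\gamma\delta/(w_o+0.1\delta)$. Each of the $L-2\ge2$ labels $j\ne o,b$ contributes at least
$$\frac{0.4\rho_j}{w_o+0.033\rho_j/\gamma}\ge\frac{0.4\delta}{w_o+0.033\delta/\gamma}\ge\frac{1.2\gamma\delta}{w_o+0.1\delta}.$$
This proves (10). Since also $|\Delta_j|\le3\rho_j\le30w_j$, step $t$ is regular and the induction is complete.

*The risk.* We have $d_M(p,e_o)=\langle\rho,p\rangle$ and $d_M(p,y')\ge\delta(\frac18-p_b)$. By (10),
$$R_\infty(W^t)\ge\frac{(1+\gamma)\delta}{16}+\langle\chi,p\rangle\ge\frac{(1+\gamma)\delta}{16}.$$
Predicting $y'$ has risk $(1-\gamma)\delta/16$, which proves the theorem. □

For exact OT and any fixed ground metric, the worst-case number of steps thus lies between $c_M\varepsilon^{-(L-2)}$ and $L(6/\varepsilon)^{L+1}$ as $\varepsilon\to0$, with $c_M>0$.

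We can now state the main result. Let $T(L,\lambda)$ be the least $T$ for which some sequence of step sizes in $(0,10^{-4}]$ guarantees $\min_{t\le T}\mathcal E_\infty(W^t)\le10^{-4}$ on every single-instance problem with $L$ labels, when GD is run on $\ell_\lambda$.

**Theorem 4.** *(Training Time) There are absolute constants $c,C>0$ such that, for all sufficiently large $L$ and all $10^5\log L\le\lambda\le\infty$,*
$$e^{c\min\{\lambda,L\}}\le T(L,\lambda)\le e^{C\min\{\lambda,L\}}.$$

*Proof.* By (2), it suffices for the upper bound to reach $\mathcal E_\lambda\le5\cdot10^{-5}$. Theorem 1 does so in $e^{O(\lambda)}$ steps, and Theorem 2 in $e^{O(L)}$ steps. Both use permitted step sizes.

For the lower bound, apply Theorem 3 with $M=\mathbf{11}^{\mathrm T}-I$ and $\gamma=10^{-3}$. The excess risk stays above $10^{-4}$ while $1+Lt\le\min\{e^{\lambda/2000},10^{-3}\,3^{L-1}\}$. □

**Remark 5.** For fixed small $\varepsilon$ and large $L$, no fixed $\lambda$ improves the order of the exponent in Remark 2. Take $M=2\varepsilon(\mathbf{11}^{\mathrm T}-I)$ and $y=e_1$. The logits of labels $2,\dots,L$ stay equal. The difference $\theta_1-\theta_2$ increases only while it is below $2\varepsilon\lambda$, and by less than 1 per permitted step. Accuracy $\varepsilon$ requires $p_1\ge1/2$, hence $2\varepsilon\lambda+1\ge\log(L-1)$. For such $\lambda$, Theorem 4 gives a problem that needs $L^{\Omega(1/\varepsilon)}$ steps.

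Theorem 3 uses noisy labels. The slowdown also occurs without noise, for ordered labels and unimodal targets of the kind used in age estimation.

**Theorem 5.** *(Ordered Labels) There is an absolute constant $r>0$ such that the following holds for all large $L=2N+1$. Let the labels be $-N,\dots,N$, with $M_{ij}=|i-j|/(2N)$. Let $y$ be any fixed symmetric distribution that is nonincreasing in $|j|$ and supported on $|j|\le rN$. Then exact OT training with $\eta_t\le10^{-4}$ satisfies*
$$d_M(p^t,y)\ge d_M(e_0,y)\qquad\text{for all }t\le1.1^L.$$

*Proof.* Take $o=0$, $\rho_j=|j|/(2N)$, $k=\lfloor rN\rfloor$ and $\chi_j=\max\{-\rho_j,\rho_j-r\}$. By (1), every subgradient is 1-Lipschitz for $M$, and increases outward with slope 1 beyond $\pm k$. Hence $\chi\le\Delta\le\rho$.

Suppose $p$ is symmetric and $\max_jp_j<1/(2k+1)$. Then $p$ puts strictly less mass than $y$ on each interval $[-i,i]$ with $0\le i<N$. The formula $d_M(p,y)=\frac1{2N}\sum_i|\sum_{j>i}(p_j-y_j)|$ then shows that $\Delta=\rho$.

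Let $t_1$ be the first time at which $w_0\le2r$, and write $\tau_*=\tau_{t_1}$. We prove by induction on $t\le1.1^L$ that step $t$ is regular, that $\Delta=\rho$ if $t<t_1$, and that $\tau_t\le1.5\tau_*$ if $t\ge t_1$. Assuming this before time $t$, Lemma 6 gives, for large $L$,
$$1/w_0^t\le1+Lt<1.2^{2N}.\tag{11}$$

*Case $t\le t_1$.* Here $0.9\tau_t\rho_j\le w_j-w_0\le1.1\tau_t\rho_j$. Since $\max_jw_j\ge1$, we have $w_0+0.55\tau_t\ge1$. It follows that $w_j\ge\rho_j$, and that $\tau_*\ge1.7$ if $t=t_1$. The geometric mean of the $\rho_j$ with $j\ne0$ is at least $1/(2e)$. So (6) and (11) give $\tau_t\le8$, and hence $w_j\le8$. If $t<t_1$, then $p$ is symmetric and $\max_jp_j<1/(2rL)\le1/(2k+1)$, so $\Delta=\rho$.

*Case $t>t_1$.* Here $\tau_t\le1.55\tau_*$. Lemma 6 gives $w_j\le8$ and
$$w_j-w_0\ge(0.9-1.1\cdot0.55)\,\tau_*\rho_j\ge\rho_j/2.$$
Suppose $\tau_t>1.5\tau_*$. For $|j|\ge\sqrt rN$, we have $r\le2\sqrt r\rho_j$, and therefore
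$$\frac{w_j^t}{w_j^{t_1}}\ge\frac{0.9\cdot1.5\,(1-2\sqrt r)}{1.1+4\sqrt r}\ge1.22$$
when $r$ is small. For the other $j\ne0$, the ratio is at least $|j|/(32N)$. By (6),
$$\log\frac{w_0^{t_1}}{w_0^t}\ge2N\Big[(1-\sqrt r)\log1.22-\int_0^{\sqrt r}\log\frac{32}u\,du\Big]\ge2N\log1.2$$
for small $r$. This contradicts (11).

In both cases, $\max\{w_0,\rho_j/2\}\le w_j\le8$. At most $4rN$ of the terms $\chi_j/w_j$ are negative, and each is at least $-2$. At least $N$ labels have $\chi_j\ge1/5$. Thus
$$\sum_j\chi_j/w_j\ge N/40-8rN\ge0,$$
so step $t$ is regular and the induction is complete.

Finally, $\chi$ is 1-Lipschitz and equals $-\rho$ on the support of $y$. Hence
$$d_M(p^t,y)\ge\langle\chi,p^t-y\rangle\ge\langle\rho,y\rangle=d_M(e_0,y).\qquad\square$$

If $y$ is uniform on $|j|\le rN$, then $d_M(e_0,y)\to r/4$. So a fixed accuracy takes exponentially many steps with exact OT, and polynomially many with regularization.

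Lemmas 2 and 3 allow an arbitrary $f$ at every step, so they also apply outside transport.

**Theorem 6.** *(Policy Gradient) Consider a Markov decision process with $S$ states, $L$ actions, rewards in $[0,1]$, discount $\zeta$ and a uniform start state. Run exact softmax policy gradient from zero logits, with entropy weight $1/\lambda>0$ and step size $1/\beta'$, where*
$$\beta'=\frac{8+\lambda^{-1}(4+8\log L)}{(1-\zeta)^3}.$$
*Put $B=(1+\lambda^{-1}\log L)/(1-\zeta)$. Each step multiplies the regularized suboptimality by at most $1-\mu_0(\lambda B)/(2\beta'S^2)$.*

*Proof.* We use two facts from Mei et al. (2020a). First, the regularized value is $\beta'$-smooth. Second, its gradient in the logits of state $s$ is $-\nu_sB\,p\odot a$. Here $p$ is the policy at $s$, the unnormalized discounted occupancy $\nu_s$ lies in $[1/S,1/(1-\zeta)]$, and
$$g=\big(\lambda^{-1}\log p-Q(s,\cdot)\big)/B,$$
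with $Q$ the soft action value.

Since $0\le Q\le B$, the vector $g$ is $\lambda B$-admissible, and by (3) no logit moves by more than 1 per step. Lemma 3 bounds the squared gradient norm below by $S^{-2}B^2\mu_0(\lambda B)\max_s\Gamma_s$. By the second expression for $\Gamma$, the soft Bellman residual at $s$ equals $B\Gamma_s$. The soft Bellman operator is a $\zeta$-contraction, so the suboptimality is at most $B\max_s\Gamma_s/(1-\zeta)\le B^2\max_s\Gamma_s$. We conclude as in Theorem 1(i). □

**Remark 6.** With $\lambda=2\log L/((1-\zeta)\varepsilon)$, this gives an $\varepsilon$-optimal unregularized value within $S^2L^{O(1/((1-\zeta)^2\varepsilon))}$ steps. Without entropy, constant accuracy can require $S^{2^{\Omega(1/(1-\zeta))}}$ steps (Li et al. 2021).

## Conclusion

Entropic regularization reduces the number of training steps in LDL by optimal transport, as well as the cost of each step. At a fixed accuracy, the worst-case count is $\exp(\Theta(\min\{\lambda,L\}))$, which is polynomial in $L$ for a suitable $\lambda$ and exponential for exact OT. This confirms the conjectured speed-up for the algorithm, and Theorem 1 gives a fast rate for its stochastic version.

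Our convergence guarantees require linearly independent instances. For other instances we prove only that the weights stay bounded. Our lower bounds concern plain gradient descent with small step sizes, and do not apply to mirror descent or adaptive methods. A natural next question is whether the polynomial dependence on $L$ survives for well-conditioned instances without whitening.
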